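# Bounds for Pooled Regret-Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret of the actions that an agent actually plays in an online decision problem with $n$ actions and a fixed reward schedule. For swap regret, Greenwald, Li, and Marks bound the expected average regret after $t$ rounds by $O(\sqrt{n\ln n/t})$. This rate is known to be optimal when rewards may react to the agent's actions. We show that it is not optimal for fixed schedules. Our algorithms simulate many copies of the agent, satisfy the regret-matching property only on average over the copies, and follow one copy chosen at random. They guarantee expected average regret $O(\sqrt{n/t}\,\ln\ln n)$ at all times, against all action transformations at once. We also prove a high-probability version of this bound, and we verify that the expected bound is optimal up to the factor $\ln\ln n$ at long horizons.

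## 1 Introduction

In this paper, we define pooled regret-matching algorithms and bound their regret in online decision problems (ODPs). An agent in an ODP chooses one of $n$ actions in each round and is then shown the rewards of all actions. Its regret $R_t^\phi$ for a transformation $\phi$ is what it would have gained over $t$ rounds by applying $\phi$ to every action it played.

Greenwald, Li, and Marks [2006] bound $\mathbb E[\max_{\phi\in\Phi}R_t^\phi/t]$ for every reward schedule and every finite set $\Phi$ of transformations. Their Theorem 11 gives $\sqrt{(p-1)/t}\,\mu(\Phi)^{1/p}$ for $p\ge2$, where $\mu(\Phi)$ is the largest number of transformations that alter a single action. With the best $p$ this is of order $\sqrt{\ln\mu(\Phi)/t}$, which is $\sqrt{n\ln n/t}$ for swap regret. Our main result, Theorem 15, bounds the same quantity in the same model:

$$\mathbb E\Big[\max_{\phi\in\Phi_{\rm ALL}}\frac1tR_t^\phi\Big]=O\Big(\sqrt{\frac nt}\,\ln\ln n\Big).$$

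Theorem 16 gives a bound of the same order with failure probability $\exp(-(\ln n)^{k})$, for any fixed $k$.

The rate $\sqrt{n\ln n/t}$ is also that of Blum and Mansour [2007] and of recent refinements [Hait et al., 2025; Tsuchiya et al., 2026]. It is commonly described as tight, because Ito [2020] proved a matching lower bound for horizons between roughly $n\ln n$ and $n^{3/2}/\ln n$. Ito's environment reacts to the actions played, and our result shows that this cannot be dispensed with. Dagan et al. [2024] and Peng and Rubinstein [2024] obtain better upper bounds for the regret of mixed strategies at horizons up to about $n$. Their lower bounds apply to fixed schedules, but fall short of $\sqrt{n/t}$ by at least polylogarithmic factors. We know of no published improvement on $\sqrt{n\ln n/t}$ for played actions at long horizons.

Played actions present an obstacle that mixed strategies do not. If rewards are fair coin flips, the uniform mixed strategy has cumulative swap regret $O(\sqrt{t\ln n})$, yet independent samples from it have swap regret of order $\sqrt{nt\ln n}$. We therefore let the agent secretly favor about $n/\ln n$ random actions. This bias violates the regret-matching property, but on a fixed schedule the property need only hold on average over the secret. Random favorites are of no help when play must concentrate on a few actions. For that case we construct a link function that lowers the learning rate of any action into which much mass is being transformed.

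Several ingredients are borrowed. Optimizing over transformations and playing a fixed point is the scheme of Gordon, Greenwald, and Marks [2008]. Our averaged condition resembles the expected fixed points of Zhang et al. [2024], although each of our copies has its own transformation. Kalai and Vempala [2005] reuse one random draw across the rounds of a fixed schedule. We also use power regularizers as in Gentile [2003], the status index of Katz [1953], and conditional value at risk [Rockafellar and Uryasev, 2000] in its dual form.

## 2 Regret Analysis

### 2.1 Online Decision Problem

Fix an action set $A$ with $n=|A|\ge3$, and let $\Delta(A)$ be the set of distributions on $A$. A *reward schedule* is a fixed sequence of functions $r_t:A\to[0,1]$. In round $t$ the agent plays a random action $a_t$ and then observes $r_t$.

We allow the agent a private random state. This stays within the model of Greenwald et al. [2006], in which a learning algorithm maps histories to mixed strategies. Indeed, given a history, run the agent on its rewards and take the conditional law of $a_t$ given its actions. The resulting learning algorithm produces the same distribution of action sequences on every schedule.

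### 2.2 Transformations and Regret

We identify an action transformation $\phi:A\to\Delta(A)$ with a row-stochastic matrix, and write $\Phi_{\rm ALL}$ for the set of all of them. Define

$$\rho^\phi(r,a)=\sum_b\phi_{ab}\,\big(r(b)-r(a)\big),\qquad R_t^\phi=\sum_{\tau=1}^t\rho^\phi(r_\tau,a_\tau),\qquad \mathrm{Reg}_t=\max_{\phi\in\Phi_{\rm ALL}}R_t^\phi .$$

By linearity, $\mathrm{Reg}_t$ is the swap regret, and it bounds the $\Phi$-regret for every $\Phi\subseteq\Phi_{\rm ALL}$. Since the identity is a transformation, $0\le \mathrm{Reg}_t\le t$.

Throughout, $x^+=\max\{x,0\}$, $\ln^+x=(\ln x)^+$, and $O(\cdot)$ hides only absolute constants.

## 3 Pooled Regret Matching

In this section, we define a class of algorithms parameterized by a finite set $\Omega$ of *copies*, a level $\alpha\in(0,1]$, and a link function. The choice $\alpha=1$ suffices for bounds in expectation.

### 3.1 Preliminaries

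Write $\operatorname{avg}_\omega$ for the uniform average over $\Omega$. Copy $\omega$ plays its own actions $a_t^\omega$ and has its own regret $\mathrm{Reg}_t^\omega$. Its *regret matrix* is

$$X_t^\omega(a,b)=\sum_{\tau=1}^t\mathbf 1\{a_\tau^\omega=a\}\big(r_\tau(b)-r_\tau(a)\big).$$

Let $\mathcal K$ be the set of families $Y=(Y^\omega)_{\omega\in\Omega}$ of the form

$$Y^\omega=\nu^\omega W^\omega,\qquad W^\omega\in\Phi_{\rm ALL},\qquad \tfrac12\le\nu^\omega\le\tfrac1\alpha,\qquad \operatorname{avg}_\omega\nu^\omega=1 .$$

The weight $\nu^\omega$ is the common row sum of $Y^\omega$, so $\mathcal K$ is a compact polytope. We always write $(\nu,W)$ for the components of $Y$, and $(\nu',W')$ for those of $Y'$. Let

$$\langle Y,X\rangle=\operatorname{avg}_\omega\sum_{a,b}Y^\omega_{ab}X^\omega(a,b),\qquad Z_t=\max_{Y\in\mathcal K}\langle Y,X_t\rangle=\max_\nu\ \operatorname{avg}_\omega\nu^\omega\,\mathrm{Reg}_t^\omega .$$

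**Observation 1** *We have $\operatorname{avg}_\omega\mathrm{Reg}^\omega_t\le Z_t$. The fraction of copies with $\mathrm{Reg}_t^\omega>2Z_t$ is less than $\alpha$.*

**Proof** For the first claim take $\nu\equiv1$. Suppose the set $E$ in the second claim has fraction $s\ge\alpha$. Then $\nu=\frac12+\mathbf 1_E/(2s)$ is admissible. Since regrets are nonnegative, this choice gives $Z_t>Z_t$, a contradiction. ■

### 3.2 Pooled Regret Matching Property

An *assignment* is a family $\pi=(\pi^\omega)$ of mixed strategies. Given $Y\in\mathcal K$ and $\pi$, define a random triple $(\omega,a,b)$ by

$$\Pr(\omega,a,b)=\frac{\nu^\omega}{|\Omega|}\,\pi^\omega(a)\,W^\omega_{ab}. \tag{1}$$

**Definition 2 (Balance)** *The assignment $\pi$ is* balanced *for $Y$ if $a$ and $b$ have the same law under (1).*

Balanced assignments exist, since each $\pi^\omega$ may be taken to be a stationary distribution of $W^\omega$. With many copies there can be many other choices, and we will exploit this freedom.

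**Observation 3** *If $\pi$ is balanced for $Y$, then for every reward function $r$,*

$$\operatorname{avg}_\omega\ \nu^\omega\,\mathbb E_{a\sim\pi^\omega}\big[\rho^{W^\omega}(r,a)\big]=0 .$$

**Proof** The left side equals $\mathbb E[r(b)-r(a)]$ under (1). ■

This is the regret-matching property of Greenwald et al. [2006], averaged over the copies. It requires all copies to face the same $r$, which is why the schedule must be fixed.

### 3.3 Pooled Regret Matching Algorithms

Given a continuous function $\psi:\mathcal K\to\mathbb R$, define the link function

$$f(X)=\arg\max_{Y\in\mathcal K}\big\{\langle Y,X\rangle-\psi(Y)\big\}.$$

Algorithm 1 applies it at scales $0<\lambda_1\le\lambda_2\le\cdots$. All ties are broken by fixed rules, so the simulation is independent of the copy $\omega^*$ that the agent follows.

**Algorithm 1** PooledRegretMatching

```
draw ω* uniformly from Ω and set X_0 = 0
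for t = 1, 2, ... do
    let Y_t = f(X_{t-1} / λ_t)
    choose an assignment π_t that is balanced for Y_t
    for all ω in Ω, sample a_t^ω from π_t^ω
    play a_t^{ω*} and observe r_t
    for all ω in Ω, compute X_t^ω
end for
```

### 3.4 Complexity

Below, $\psi$ is an explicit convex function, and $\pi_t$ minimizes a linear function over the balanced assignments. A round then consists of one convex program in $n^2|\Omega|$ variables and one linear program in $n|\Omega|$ variables. We assume that both are solved exactly. Our bound in expectation uses $O(n^2)$ copies. Our high-probability bound uses a number of copies that is nearly exponential in $n$.

## 4 General Bounding Theorem

The next definition plays the role that Gordon triples play in Greenwald et al. [2006]. The difference is that its second-order term depends on the current state.

For differentiable $\psi$, write $D_\psi(Y',Y)=\psi(Y')-\psi(Y)-\nabla\psi(Y)\cdot(Y'-Y)$. Let $\chi(w,w')=((w-w')^+)^2/w$ for $w>0$, and let $\chi(0,w')=0$.

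**Definition 4 (Regularizer)** *A continuously differentiable $\psi:\mathcal K\to[0,B]$ is a* regularizer with range $B$ and curvature $\kappa$ *if, for all $Y,Y'\in\mathcal K$,*

$$D_\psi(Y',Y)\ge\frac12\big(\operatorname{avg}_\omega|\nu'^\omega-\nu^\omega|\big)^2+\operatorname{avg}_\omega\nu'^\omega\sum_{a,b}\kappa^\omega_{ab}\,\chi(W^\omega_{ab},W'^\omega_{ab}). \tag{2}$$

*Here $\kappa^\omega_{ab}\ge0$ depends on $Y$ but not on $Y'$, and is positive whenever $W_{ab}^\omega>0$. The* price *of action $a$ for copy $\omega$ is*

$$\gamma_Y(\omega,a)=\sum_{b:\,W^\omega_{ab}>0}W^\omega_{ab}/\kappa^\omega_{ab}.$$

*The price of an assignment is $\mathbb E[\gamma_Y(\omega,a)]=\mathbb E[1/\kappa^\omega_{ab}]$, computed under (1).*

**Theorem 5** *Run Algorithm 1 with a regularizer of range $B$, and let*

$$\xi_\tau=\operatorname{avg}_\omega\nu_\tau^\omega\,\rho^{W_\tau^\omega}(r_\tau,a_\tau^\omega),\qquad \sigma_\tau=\operatorname{avg}_\omega\nu_\tau^\omega\,\gamma_{Y_\tau}(\omega,a_\tau^\omega).$$

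*Then, for every outcome of the sampling,*

$$Z_t\le\lambda_tB+\sum_{\tau=1}^t\Big(\xi_\tau+\frac{2+\sigma_\tau}{4\lambda_\tau}\Big). \tag{3}$$

**Proof** Let $G_\lambda(X)=\max_{Y\in\mathcal K}\{\langle Y,X\rangle-\lambda\psi(Y)\}$. Fix $\tau$, and write $\lambda,Y,r$ for $\lambda_\tau,Y_\tau,r_\tau$. By first-order optimality of $Y$, every $Y'\in\mathcal K$ satisfies

$$\langle Y',X_{\tau-1}\rangle-\lambda\psi(Y')\le G_\lambda(X_{\tau-1})-\lambda D_\psi(Y',Y). \tag{4}$$

Fix a copy, let $a$ be its action, and omit its superscript. Rows of $W$ and $W'$ sum to one, so

$$\rho^{W'}(r,a)-\rho^W(r,a)=\sum_b(W_{ab}-W'_{ab})(1-r(b))\le\sum_b(W_{ab}-W'_{ab})^+ .$$

For $w>0$, the AM–GM inequality gives $(w-w')^+\le\lambda\kappa\chi(w,w')+w/(4\lambda\kappa)$. Using also $|\rho|\le1$, we obtain

$$\begin{aligned}\nu'\rho^{W'}(r,a)-\nu\rho^W(r,a)&\le|\nu'-\nu|+\min\{\nu,\nu'\}\sum_b(W_{ab}-W'_{ab})^+\\&\le|\nu'-\nu|+\lambda\nu'\sum_b\kappa_{ab}\chi(W_{ab},W'_{ab})+\frac{\nu\,\gamma_Y(\omega,a)}{4\lambda}.\end{aligned}$$

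Average over the copies, and apply $v\le\lambda v^2/2+1/(2\lambda)$ to $v=\operatorname{avg}_\omega|\nu'^\omega-\nu^\omega|$. By (2),

$$\langle Y',X_\tau-X_{\tau-1}\rangle\le\xi_\tau+\lambda D_\psi(Y',Y)+\frac{2+\sigma_\tau}{4\lambda}. \tag{5}$$

Adding (4) and (5) and maximizing over $Y'$ gives

$$G_{\lambda}(X_\tau)\le G_{\lambda}(X_{\tau-1})+\xi_\tau+\frac{2+\sigma_\tau}{4\lambda}.$$

Because $\psi\ge0$, the function $G_\lambda$ is nonincreasing in $\lambda$ and $G_{\lambda_1}(0)\le0$. Sum over $\tau$ and use $Z_t\le G_{\lambda_t}(X_t)+\lambda_tB$. ■

**Corollary 6** *Suppose that every $Y\in\mathcal K$ has a balanced assignment of price at most $\Gamma-2$. Run Algorithm 1 with cheapest balanced assignments and $\lambda_t=1+\sqrt{\Gamma t/B}$. Then for every reward schedule and every $t$,*

$$\mathbb E[\mathrm{Reg}_t]\le B+\tfrac32\sqrt{\Gamma Bt}. \tag{6}$$

*If moreover $\gamma_Y(\omega,a)\le\bar\gamma$ always, then with probability at least $1-3\alpha$,*

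$$\mathrm{Reg}_t\le2\Big(B+2\sqrt{\Gamma Bt}+\sqrt{2t\ln(1/\alpha)}+\frac{\bar\gamma}4\ln(1/\alpha)\Big). \tag{7}$$

**Proof** Condition on the simulation before round $\tau$. Then $\xi_\tau\in[-1,1]$ has mean zero by Observation 3, and $\sigma_\tau$ has mean at most $\Gamma-2$. Also $\sum_{\tau\le t}1/\lambda_\tau\le2\sqrt{Bt/\Gamma}$. So (3) bounds $\mathbb E[Z_t]$ by the right side of (6). Since $\omega^*$ is uniform and independent of the simulation, Observation 1 gives (6).

For (7), the Azuma–Hoeffding inequality gives $\sum_\tau\xi_\tau\le\sqrt{2t\ln(1/\alpha)}$, except with probability $\alpha$. Next, $V_\tau=\sigma_\tau/(\bar\gamma\lambda_\tau)$ lies in $[0,1]$, where $e^v\le1+2v$. The conditional mean of $e^{V_\tau}$ is therefore at most $\exp(2(\Gamma-2)/(\bar\gamma\lambda_\tau))$. Markov's inequality for $\exp(\sum_\tau V_\tau)$ shows that, except with probability $\alpha$,

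$$\sum_{\tau\le t}\frac{\sigma_\tau}{4\lambda_\tau}\le\frac{\Gamma-2}2\sum_{\tau\le t}\frac1{\lambda_\tau}+\frac{\bar\gamma}4\ln(1/\alpha).$$

Substitute both bounds into (3). Finally, by Observation 1, $\mathrm{Reg}_t\le2Z_t$ except with probability $\alpha$. ■

## 5 Bounds for a Specific Link Function

We now construct a regularizer with $B=O(n\ln\ln n)$ and $\Gamma=O(\ln\ln n)$. Let $\Lambda$ be the least power of two with $\Lambda\ge2+2\ln n$, and set

$$p=1+\frac1\Lambda,\qquad\theta=\frac1{400\Lambda^2},\qquad\mathcal D=\{1,2,4,\dots,\Lambda\}.$$

### 5.1 Favorite Actions

Each copy receives a small set $S^\omega\subseteq A$ of *favorites*. For a vector $z$, write $z(S)=\sum_{a\in S}z_a$.

**Definition 7 (Ensemble)** *For $\beta\in(0,1]$, the family $(S^\omega)$ is an* $(\alpha,\beta)$-ensemble *if two conditions hold. First, $|S^\omega|\le\lceil n/\Lambda\rceil$ for all $\omega$. Second, for every $z\in[0,\beta]^A$ with $z(A)\ge1/\Lambda$, the fraction of copies with $z(S^\omega)<z(A)/(2\Lambda)$ is at most $\alpha/\Lambda$.*

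**Lemma 8** *There is a $(1,1/(4\Lambda^3))$-ensemble with $O(n^2)$ copies. For every $\alpha\in(0,1]$ there is an $(\alpha,\beta)$-ensemble with $\beta=1/(8\Lambda^2\ln(\Lambda/\alpha))$.*

**Proof** Deferred to the appendix.

For the rest of this section, fix an $(\alpha,\beta)$-ensemble.

### 5.2 The Regularizer

For $K\ge1$, define

$$H_K^{\omega,a}(Y)=\nu^\omega\sum_b(W^\omega_{ab})^{1+1/K}\in[0,\nu^\omega].$$

This function is continuously differentiable on $\mathcal K$, because the exponent exceeds one and $\nu^\omega\ge1/2$.

**Lemma 9** *For $H=H_K^{\omega,a}$ and all $Y,Y'\in\mathcal K$,*

$$D_H(Y',Y)\ge\nu'^\omega\sum_b\frac{(W^\omega_{ab})^{1/K}}{2K}\,\chi(W^\omega_{ab},W'^\omega_{ab}).$$

**Proof** Deferred to the appendix.

For a stochastic matrix $P$, define its *rank vector* $u=u(P)$ by

$$u_b=1+\theta\sum_au_a(P_{ab})^p. \tag{8}$$

The matrix with entries $(P_{ab})^p$ has row sums at most one. Hence (8) has a unique solution, which satisfies $u_a\ge1$ and $\sum_au_a\le n/(1-\theta)$.

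We would like to regularize row $a$ in proportion to $u_a$, since the total weight is then $O(n)$. These weights depend on $P$, but the next lemma shows that convexity can be retained.

**Lemma 10** *The function*

$$F(P,c)=\sum_au_a(P)\Big(c_a^2+\sum_b(P_{ab})^p\Big)$$

*is jointly convex on $\Phi_{\rm ALL}\times[1,2]^A$ and takes values in $[0,6n]$.*

**Proof** Deferred to the appendix.

Given $Y\in\mathcal K$, let $P=\operatorname{avg}_\omega Y^\omega$, which is a stochastic matrix. Let $u=u(P)$, and let $c_a=1+\operatorname{avg}_\omega H_\Lambda^{\omega,a}(Y)\in[1,2]$. Our regularizer is

$$\psi(Y)=F(P,c)+\operatorname{avg}_\omega\Big[\nu^\omega\ln\nu^\omega+\sum_{a\in A}\sum_{K\in\mathcal D}H_K^{\omega,a}(Y)+\Lambda\sum_{a\in S^\omega}H_\Lambda^{\omega,a}(Y)\Big].$$

**Lemma 11** *The function $\psi$ is a regularizer with range $B=n(8+\log_2\Lambda)+\Lambda+\ln(1/\alpha)$. Writing $w=W^\omega_{ab}$, its curvature is*

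$$\kappa^\omega_{ab}=\Big(\frac{u_a}\Lambda+\frac{\mathbf 1\{a\in S^\omega\}}2\Big)w^{1/\Lambda}+\sum_{K\in\mathcal D}\frac{w^{1/K}}{2K}. \tag{9}$$

*Moreover, $\gamma_Y(\omega,a)\le2\Lambda$ always.*

**Proof** After averaging, the four terms of $\psi$ are nonnegative and are at most $6n$, $\ln(1/\alpha)$, $n(1+\log_2\Lambda)$, and $n+\Lambda$, respectively.

Let $\Psi(Y)=F(P,c)$. The matrix $P$ is linear in $Y$, each $c_a$ is convex in $Y$ by Lemma 9, and $\partial F/\partial c_a=2u_ac_a\ge2u_a$. The tangent inequality for $F$ and the chain rule therefore give

$$D_\Psi(Y',Y)\ge\sum_a2u_aD_{c_a}(Y',Y).$$

Applying Lemma 9 here and to the last two terms of $\psi$ yields (9). The divergence of the term $\operatorname{avg}_\omega\nu^\omega\ln\nu^\omega$ is a relative entropy, so Pinsker's inequality supplies the first term of (2).

Finally, $u_a\ge1$ gives $\gamma_Y(\omega,a)\le\Lambda\sum_b(W^\omega_{ab})^{1-1/\Lambda}\le\Lambda n^{1/\Lambda}\le2\Lambda$. ■

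### 5.3 A Cheap Balanced Assignment

Fix $Y\in\mathcal K$. Given $y\in\Delta(A)$, let each copy tilt $y$ toward its favorites:

$$\pi^\omega(a)=\frac{g_a^\omega y_a}{\sum_{a'}g_{a'}^\omega y_{a'}},\qquad g_a^\omega=\begin{cases}\Lambda^2&\text{if }a\in S^\omega,\\1&\text{otherwise.}\end{cases} \tag{10}$$

The denominator is at least one. Hence, under (1),

$$\Pr(a,b)\le\Lambda^2y_aP_{ab}. \tag{11}$$

**Lemma 12** *For some $y\in\Delta(A)$, the assignment (10) is balanced for $Y$.*

**Proof** Let $q(y)$ and $q'(y)$ be the laws of $a$ and $b$. Both are continuous in $y$, and $q(y)\le\Lambda^2y$ by (11). So the map $y\mapsto y+\Lambda^{-2}(q'(y)-q(y))$ sends $\Delta(A)$ into itself. By Brouwer's theorem it has a fixed point, and there $q=q'$. ■

Fix such a $y$, and take all expectations in this subsection under (1). Almost surely $y_a>0$, and by balance also $y_b>0$. Define the *height* of an action and the *surprise* of the transition by

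$$h_a=\ln\frac{u_a}{y_a},\qquad \ell=\ln\frac1{W^\omega_{ab}}.$$

The surprise can be as large as $\ln n$ on average. The next lemma shows that it exceeds the height of the starting action by much less.

**Lemma 13** $\ \mathbb E[(\ell-h_a)^+]\le9+4\ln\Lambda$.

**Proof** For a nonnegative random variable $V$, Jensen's inequality gives $\mathbb E\ln^+V\le\ln(1+\mathbb EV)$.

We first bound decreases in height. Let $V=(P_{ab})^{1/\Lambda}e^{h_a-h_b}$. By (11) and then (8),

$$\mathbb EV\le\Lambda^2\sum_b\frac{y_b}{u_b}\sum_au_a(P_{ab})^p\le\frac{\Lambda^2}\theta=400\Lambda^4 .$$

Inequality (11) also gives $\mathbb E[1/P_{ab}]\le n\Lambda^2$. Since $h_a-h_b=\ln V+\Lambda^{-1}\ln(1/P_{ab})$, it follows that

$$\mathbb E[(h_a-h_b)^+]\le\ln(1+400\Lambda^4)+\frac{\ln(n\Lambda^2)}\Lambda\le8+4\ln\Lambda .$$

Balance implies $\mathbb Eh_a=\mathbb Eh_b$, so the same bound holds for $\mathbb E[(h_b-h_a)^+]$.

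Finally, $u_b\ge1$ gives $\ell\le\ln^+(y_b/W^\omega_{ab})+h_b$. We have $\mathbb E[y_b/W^\omega_{ab}]\le\sum_by_b=1$. Therefore

$$\mathbb E[(\ell-h_a)^+]\le\ln2+\mathbb E[(h_b-h_a)^+]\le9+4\ln\Lambda.\qquad■$$

**Lemma 14** *The price of this assignment is at most $\Gamma-2$, where $\Gamma=120+55\ln\Lambda+11\ln(1/\beta)$.*

**Proof** Write $\kappa=\kappa^\omega_{ab}$. By (9), we always have $1/\kappa\le\Lambda e^{\ell/\Lambda}$. We bound the contributions to $\mathbb E[1/\kappa]$ of four events that together cover all outcomes.

- **Case 1:** $\ell>\Lambda$. Given $(\omega,a)$, each such $b$ contributes at most $\Lambda(W^\omega_{ab})^{1-1/\Lambda}\le\Lambda e^{1-\Lambda}$. Since $n\le e^{\Lambda/2-1}$, the total is at most $\Lambda e^{-\Lambda/2}\le1$.

- **Case 2:** $\ell\le\Lambda$, and either $a\in S^\omega$ or $u_a\ge\Lambda$. Here $1/\kappa\le2e$, so the contribution is at most $2e$.

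- **Case 3:** $\ell\le\Lambda$, $a\notin S^\omega$, and $y_a\le\beta$. Here $1/\kappa\le e\Lambda$. Obtain $z$ from $y$ by setting to zero all entries larger than $\beta$. Given $\omega$, this case has probability at most
$$\frac{z(A)}{\max\{1,\Lambda^2z(S^\omega)\}}.$$
If $z(A)<1/\Lambda$, this is less than $1/\Lambda$. Otherwise, by Definition 7, it is at most $2/\Lambda$ for all but a fraction $\alpha/\Lambda$ of the copies. The exceptional copies have probability at most $1/\Lambda$, because $\nu\le1/\alpha$. So the case has probability at most $3/\Lambda$ and contributes at most $3e$.

- **Case 4:** $\ell\le\Lambda$, $u_a<\Lambda$, and $y_a>\beta$. Let $K$ be the least element of $\mathcal D$ with $K\ge\ell$. Then $1/\kappa\le2eK\le2e(1+2\ell)$. Also $h_a\le\ln(\Lambda/\beta)$. By Lemma 13, the contribution is at most
$$2e\big(1+2\ln(\Lambda/\beta)+18+8\ln\Lambda\big).$$

The four contributions sum to $1+43e+20e\ln\Lambda+4e\ln(1/\beta)$, which is at most $\Gamma-2$. ■

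### 5.4 Regret Bounds

**Theorem 15** *There is a pooled regret-matching algorithm with $O(n^2)$ copies such that, for every reward schedule and every $t\ge1$,*

$$\mathbb E\Big[\max_{\phi\in\Phi_{\rm ALL}}\frac1tR_t^\phi\Big]=O\Big(\sqrt{\frac nt}\,\ln\ln n\Big).$$

**Proof** Take $\alpha=1$ and the first ensemble of Lemma 8. Lemmas 11 and 14 give $B=O(n\ln\ln n)$ and $\Gamma=O(\ln\ln n)$. For $t\ge n$, apply (6). For $t<n$, use $\mathrm{Reg}_t\le t\le\sqrt{nt}$. ■

**Theorem 16** *For every $\delta\in[e^{-\sqrt n},1)$ there is a pooled regret-matching algorithm such that, for every reward schedule and every $t\ge1$, with probability at least $1-\delta$,*

$$\max_{\phi\in\Phi_{\rm ALL}}\frac1tR_t^\phi=O\bigg(\sqrt{\frac{n\,\ln\ln n\,\ln\ln(n/\delta)}t}\bigg).$$

**Proof** Take $\alpha=\delta/3$ and the second ensemble of Lemma 8. Then $B=O(n\ln\ln n)$, $\Gamma=O(\ln\ln(n/\delta))$, and $\Lambda\ln(1/\alpha)=O(n)$. For $t\ge n$, apply (7) with $\bar\gamma=2\Lambda$. For $t<n$, again use $\mathrm{Reg}_t\le\sqrt{nt}$. ■

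Because the dependence on $\delta$ is so weak, the improvement survives a limited amount of reaction to the agent.

**Corollary 17** *Suppose that rewards may depend on the agent's earlier actions, but that $(r_1,\dots,r_t)$ always belongs to a fixed list of $m$ sequences. Let $\delta\in(0,1)$ satisfy $\delta/m\ge e^{-\sqrt n}$. With probability at least $1-\delta$, the algorithm of Theorem 16 with parameter $\delta/m$ has*

$$\mathrm{Reg}_t=O\Big(\sqrt{nt\,\ln\ln n\,\ln\ln(nm/\delta)}\Big).$$

**Proof** Run the algorithm on all $m$ sequences with the same random seed. By a union bound, all $m$ runs satisfy the claim with probability at least $1-\delta$. The actual play coincides with one of these runs. ■

### 5.5 Summary of Bounds

The published lower bounds for fixed schedules lose logarithmic factors, which is too much for a comparison with Theorem 15. For that purpose we record a variant of the tree constructions of Dagan et al. [2024] and Peng and Rubinstein [2024].

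**Proposition 18** *Let $n\ge6$ and $t\ge16n(\log_2n)^4$. For every learning algorithm there is a reward schedule with $\mathbb E[\mathrm{Reg}_t]\ge\sqrt{nt}/2000$.*

**Proof** Deferred to the appendix.

| Result | Rewards | Bound |
|---|---|---|
| Greenwald et al. [2006], best parameters | fixed | $O(\sqrt{n\ln n/t})$ |
| Ito [2020] | reactive | $\Omega(\sqrt{n\ln n/t})$ |
| Theorem 15 | fixed | $O(\sqrt{n/t}\,\ln\ln n)$ |
| Proposition 18 | fixed | $\Omega(\sqrt{n/t})$ |

Table 1: Bounds on $\mathbb E[\mathrm{Reg}_t/t]$. Each lower bound holds in the range of horizons stated in the text.

For swap regret, Theorem 15 improves the bound of Greenwald et al. [2006] by a factor of order $\sqrt{\ln n}/\ln\ln n$. More generally, it improves their bound whenever $\ln\mu(\Phi)$ is large compared with $n(\ln\ln n)^2$. For small sets, such as the external or internal transformations, their bound is the better of the two. The improvement is asymptotic in $n$, and we have not optimized the constants.

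## 6 Future Work

We do not know whether the factor $\ln\ln n$ can be removed. One factor $\sqrt{\ln\ln n}$ comes from the number of scales in $\mathcal D$, and the other from the price bound in Lemma 14. It would also be useful to obtain Theorem 16 with polynomially many copies, and to determine how the optimal regret grows with $m$ in Corollary 17.

## Appendix

**Lemma 8** *There is a $(1,1/(4\Lambda^3))$-ensemble with $O(n^2)$ copies. For every $\alpha\in(0,1]$ there is an $(\alpha,\beta)$-ensemble with $\beta=1/(8\Lambda^2\ln(\Lambda/\alpha))$.*

**Proof** Place the actions in $k=\lceil n/\Lambda\rceil$ blocks of $\Lambda$ slots each, leaving some slots empty if necessary. A copy selects one slot in each block, and its favorites are the actions in the selected slots. Suppose that each selection is uniform when the copy is uniform. For $z$ as in Definition 7, $z(S^\omega)$ is then a sum of $k$ variables in $[0,\beta]$, with mean $s=z(A)/\Lambda\ge\Lambda^{-2}$.

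For the first claim, let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{k,\Lambda\}$ elements. Choose distinct $x_1,\dots,x_k\in\mathbb F$ and a map $j:\mathbb F\to\{1,\dots,\Lambda\}$ with fibers of equal size. Take $\Omega=\mathbb F^2$, and let copy $\omega$ select slot $j(\omega_1x_i+\omega_2)$ in block $i$. The selections are uniform and pairwise independent, so $z(S^\omega)$ has variance at most $\beta s$. Chebyshev's inequality gives

$$\Pr\big(z(S^\omega)<s/2\big)\le4\beta/s\le4\beta\Lambda^2=1/\Lambda .$$

For the second claim, take $\Omega=\{1,\dots,\Lambda\}^k$, so that the selections are independent. The multiplicative Chernoff bound gives $\Pr(z(S^\omega)<s/2)\le e^{-s/(8\beta)}\le\alpha/\Lambda$. ■

**Lemma 9** *For $H=H_K^{\omega,a}$, we have $D_H(Y',Y)\ge\nu'^\omega\sum_b\frac{(W^\omega_{ab})^{1/K}}{2K}\chi(W^\omega_{ab},W'^\omega_{ab})$.*

**Proof** Let $g(w)=w^{1+1/K}$. At a point with $x/\nu=w$, the function $\nu g(x/\nu)$ has partial derivatives $g'(w)$ in $x$ and $g(w)-wg'(w)$ in $\nu$. At a second point $(\nu',x')$ with $x'/\nu'=w'$, it therefore exceeds its linearization by

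$$\nu'\big(g(w')-g(w)-g'(w)(w'-w)\big).$$

This is nonnegative because $g$ is convex. If $w'<w$, it is at least $\nu'w^{1/K-1}(w-w')^2/(2K)$, since $g''\ge w^{1/K-1}/K$ on $(0,w]$. Sum over $b$. ■

**Lemma 10** *The function $F(P,c)=\sum_au_a(P)\big(c_a^2+\sum_b(P_{ab})^p\big)$ is jointly convex on $\Phi_{\rm ALL}\times[1,2]^A$ and takes values in $[0,6n]$.*

**Proof** Let $M_{ab}=(P_{ab})^p$ and $m_a=c_a^2+\sum_bM_{ab}\in[1,5]$. Treat $u$ as a row vector and $m$ as a column vector. Then $0\le F=um\le5n/(1-\theta)\le6n$.

By continuity, it suffices to show that $\ddot F\ge0$ in the interior of any segment in the domain, where dots denote derivatives along the segment. There, each entry of $P$ is either positive or identically zero. Entries of the second kind are omitted from all sums. Define

$$J_a=\sum_b(P_{ab})^{p-2}\dot P_{ab}^2,\qquad Q=\sum_au_aJ_a,\qquad N=\sum_a\frac{\dot u_a^2}{u_a}.$$

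Since $1<p\le2$ and $\sum_bM_{ab}\le1$, differentiation and the Cauchy–Schwarz inequality give

$$\sum_b\frac{\dot M_{ab}^2}{M_{ab}}\le4J_a,\qquad\sum_b|\dot M_{ab}|\le2\sqrt{J_a},\qquad\ddot M_{ab}\ge0,\qquad\sum_b\ddot M_{ab}\ge\frac{J_a}\Lambda. \tag{12}$$

We first bound $N$. Differentiating (8),

$$\dot u_b=\sum_a\theta u_aM_{ab}\Big(\frac{\dot u_a}{u_a}+\frac{\dot M_{ab}}{M_{ab}}\Big).$$

By (8), the coefficients $\theta u_aM_{ab}$ sum over $a$ to less than $u_b$. So the Cauchy–Schwarz inequality gives

$$\frac{\dot u_b^2}{u_b}\le2\theta\sum_au_aM_{ab}\Big(\frac{\dot u_a^2}{u_a^2}+\frac{\dot M_{ab}^2}{M_{ab}^2}\Big).$$

Summing over $b$ yields $N\le2\theta N+8\theta Q$, and hence

$$N\le9\theta Q. \tag{13}$$

Next, let $v=(I-\theta M)^{-1}m$, whose entries lie in $[0,6]$. Differentiating (8) twice gives $\ddot u(I-\theta M)=\theta u\ddot M+2\theta\dot u\dot M$. Therefore

$$\ddot F=\theta u\ddot Mv+2\dot u\big(\theta\dot Mv+\dot m\big)+u\ddot m .$$

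By (12), the first term is nonnegative and $\ddot m_a\ge J_a/\Lambda+2\dot c_a^2$. By (12) again,

$$\big|(\theta\dot Mv+\dot m)_a\big|\le(12\theta+2)\sqrt{J_a}+4|\dot c_a|\le3\sqrt{J_a}+4|\dot c_a| .$$

It follows that

$$\begin{aligned}\ddot F&\ge\frac Q\Lambda-6\sum_a|\dot u_a|\sqrt{J_a}+\sum_a\big(2u_a\dot c_a^2-8|\dot u_a||\dot c_a|\big)\\&\ge\frac Q\Lambda-6\sqrt{NQ}-8N\\&\ge Q\Big(\frac1\Lambda-18\sqrt\theta-72\theta\Big)=\frac Q\Lambda\Big(0.1-\frac{0.18}\Lambda\Big)\ge0 .\end{aligned}$$

The second line uses the Cauchy–Schwarz inequality and completes the square in $|\dot c_a|$. The third uses (13) and $\Lambda\ge2$. ■

**Proposition 18** *Let $n\ge6$ and $t\ge16n(\log_2n)^4$. For every learning algorithm there is a reward schedule with $\mathbb E[\mathrm{Reg}_t]\ge\sqrt{nt}/2000$.*

**Proof** We construct a random schedule and a random transformation $\phi$, both independent of the agent's randomness, such that $\mathbb E[R_t^\phi]\ge\sqrt{nt}/2000$. The claim then follows by averaging.

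Let $d\ge1$ be the largest integer with $3\cdot2^d\le n$. Set

$$m=\lfloor t/2^d\rfloor\ge16d^4,\qquad\varepsilon=\frac1{3\sqrt m}\le\frac1{12d^2}.$$

*The schedule.* Take a complete binary tree of depth $d$. Place one action at each internal vertex, and two actions, labeled $\pm1$, at each leaf. Independently, declare each internal vertex *cut* with probability $1/d$, and give each leaf a uniformly random sign.

Visit the root according to the following rules. To visit an internal vertex, visit its left child and then, unless the vertex is cut, its right child. A visit to a leaf lasts $m$ rounds, during which that leaf is *current*. A vertex and its actions are *live* until a visit to it or to one of its ancestors ends, and are *dead* afterward. Actions outside the tree are always dead.

Dead actions have reward $0$. A live action at distance $k\ge1$ from the current leaf has reward $1/2-k/(8d)$, which is at least $1/4$. Action $s$ of the current leaf has reward $(1+s\zeta)/2$, where $\zeta=\pm1$ is a fresh coin whose mean is $\varepsilon$ times the sign of the leaf.

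The traversal takes at most $t$ rounds, after which all rewards are zero. Its expected length is $m(2-1/d)^d\ge m2^{d-1}$.

*The transformation.* Moving to a vertex means moving to a uniformly chosen action there. From an action at vertex $v$, the transformation $\phi$ moves:

- to the parent with probability $1/2$, if $v$ is never visited;
- to the left child with probability $1/8$, if $v$ is cut;
- to the right child with probability $1/(16d)$, if $v$ is internal;
- to the action of $v$ that matches the sign of $v$ with probability $1/8$, if $v$ is a leaf.

In addition, every action moves to the root with probability $\varepsilon/8$. With the remaining probability it is unchanged.

*The gain in one round.* Consider a round of the traversal. Condition on the leaves visited so far, including the current one, and on all earlier coins. The agent's action is then independent of $\phi$ and of the current rewards. Each live internal vertex whose left child has not finished its visit is still cut with probability $1/d$. Let $\eta\le1/2$ be the smaller of the two conditional probabilities for the sign of the current leaf.

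Ignoring the move to the root, the expected gain of $\phi$ at a live action is as follows.

- If $v$ is an internal ancestor of the current leaf and that leaf is in its left subtree, the gain is $\frac1{8d}(\frac1{8d}-\frac1{16d})=\frac1{128d^2}$.
- If the current leaf is in the right subtree of $v$, then $v$ is not cut, and the gain is $\frac1{8d}\cdot\frac1{16d}=\frac1{128d^2}$.
- If $v$ is off the path to the current leaf, it is never visited with probability at least $1/d$. Its parent is closer to the current leaf, and any children it has are live. The gain is at least $\frac1{8d}(\frac1{2d}-\frac1{8d}-\frac1{16d})\ge\frac1{128d^2}$.
- If $v$ is the current leaf, the gain is at least $\varepsilon\eta/8$.

Since $1/(128d^2)\ge\varepsilon/16$, each of these gains is at least $\varepsilon\eta/8$.

The root has reward $3/8$, so the move to the root costs a live action at most $\frac\varepsilon8(\frac18+\frac\varepsilon2)\le\varepsilon/48$ in expectation. A dead action loses nothing by any move and gains $3\varepsilon/64\ge\varepsilon/16-\varepsilon/48$ from the move to the root. Thus every action has expected gain at least $\varepsilon\eta/8-\varepsilon/48$.

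It remains to bound $\eta$. Under either sign, the law of at most $m$ coins has $\chi^2$-divergence at most $(1+\varepsilon^2)^m-1\le e^{1/9}-1$ from the law of fair coins. The total variation distance between the laws under the two signs is therefore at most $\sqrt{e^{1/9}-1}<1/2$. The mean of $\eta$ is half of one minus this distance, so it is at least $1/4$, whichever vertices are cut.

Each round of the traversal therefore contributes at least $\varepsilon/32-\varepsilon/48=\varepsilon/96$ in expectation. Using $m\ge t/2^{d+1}$ and $2^d>n/6$, we conclude that

$$\mathbb E[R_t^\phi]\ge\frac{\varepsilon\,m\,2^{d-1}}{96}=\frac{2^d\sqrt m}{576}\ge\frac{\sqrt{nt/12}}{576}\ge\frac{\sqrt{nt}}{2000}.\qquad■$$
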